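# Coded Distributed Computing with Pre-set Assignments: A Short Proof by Counting, and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Wu gave two upper bounds on the communication load of MapReduce systems with arbitrary pre-set data placement and function assignment, together with a sufficient condition for each bound to be optimal. We derive both bounds from one counting lemma. Each transmission round is a cooperative data exchange problem, and each bound follows by checking one inequality. The one-shot bound and both optimality theorems are proved as stated. The few-shot bound is proved as stated whenever its feasible condition holds at every node in every round. Without that assumption the printed few-shot bound is false: we give a five-node counterexample and prove a corrected bound for all systems. As in the original schemes, the intermediate values are taken to be long and suitably divisible.

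## I. Introduction

Coded distributed computing uses repeated Map computations to reduce the traffic of the Shuffle phase [2]. Wang and Wu [1] studied systems in which neither the files nor the Reduce functions can be reassigned. They proposed One-shot Coded Transmission (OSCT) and Few-shot Coded Transmission (FSCT), and compared the resulting loads with a lower bound of Yu *et al.* [3].

Their two upper bounds have separate proofs. For OSCT, the data are cut into unequal segments, padded, and encoded by Vandermonde matrices. For FSCT, the decoding matrix of each receiver is divided into bins and sub-bins, a path of nonzero entries is constructed, and the Schwartz–Zippel lemma is applied. This paper replaces both arguments by a single count.

### A. Main Contributions

- We reduce each round to one family of inequalities: every proper subset of its nodes must send at least as much as that subset alone stores. A short count shows that these inequalities suffice (Lemma 2).
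- We obtain Theorems 1, 2 and 4 of [1] as stated, and Theorem 3 of [1] as stated for systems in which the feasible condition always holds. No result of [1] is used, and the lower bound is also proved here.
- We show that Theorem 3 of [1] can fail in the remaining case, and we correct it. We also show that Lemma 2 implies every valid bound that charges the rounds separately, so no repair of that form can be stronger.

### B. Comparison with Cooperative Data Exchange

The problem in which every node wants all the data is known as communication for omniscience [4] or cooperative data exchange [5]. The inequalities in Lemma 2 are its known cut-set conditions. Courtade and Wesel [6] proved their sufficiency using the network coding multicast theorem.

The closest argument to ours is that of Nitinawarat and Narayan [7, Theorem 1]. They treat data shared by pairs of nodes, and classify the undetected errors of a random linear code by the set of nodes that see them. **The count in Section V is theirs.** We apply it to arbitrary sets of holders and remove its rate slack by the standard device of grouping scalar multiples.

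The cost per round in Theorems 2 and 4 also appears in [8], as the omniscience rate of "Type S" uniform hypergraph sources. Krishnan *et al.* [9] place cooperative data exchange and coded computing in a common framework for converses. Our contribution is the reduction of the bounds of [1] to the cut-set conditions, and the correction that this reduction exposes.

Section II gives the model, Section III an example, and Section IV the results. Sections V and VI prove the upper bounds. Section VII contains the counterexample, and Section VIII concludes. The appendices prove optimality.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. For numbers $x_k$ indexed by nodes, $x(A)=\sum_{k\in A}x_k$.

## II. Problem Formulation

There are $K$ nodes, $N$ files and $Q$ Reduce functions. Node $k$ maps the files in $\mathcal M_k\subseteq[N]$ and computes the functions in $\mathcal W_k\subseteq[Q]$. These sets are arbitrary and fixed, and they cover $[N]$ and $[Q]$, respectively.

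Each pair $(q,n)$ has a $V$-bit *intermediate value* (IV) $v_{q,n}$. Node $k$ stores it if $n\in\mathcal M_k$ and needs it if $q\in\mathcal W_k$. Node $k$ broadcasts an $\ell_k$-bit function $X_k$ of its stored IVs. For all values of the IVs, every node must recover the IVs it needs from the broadcasts and its stored IVs. The load is $\sum_k\ell_k/(QNV)$, and $L^*$ is its infimum. As in [1], whose schemes split IVs and need large fields, $V$ may be taken large and suitably divisible.

For an IV $v$, let $T(v)$ be the set of nodes that store it, called its *holders*. Let $S(v)$ be the set of nodes that store or need it. Only IVs with $T(v)\ne S(v)$ have to be shuffled.

**Definition 1 (Round).** For $S\subseteq[K]$ and $1\le z<|S|$, the *round* $(S,z)$ consists of the IVs with $S(v)=S$ and $|T(v)|=z$.

Within a round we write $s=|S|$, and $T$ always ranges over the $z$-subsets of $S$. Let $c_T$ be the number of IVs in the round with holder set $T$. This is $|\mathcal V_T^{S\setminus T}|$ in the notation of [1]. For $A\subseteq S$, put
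$$c(A)=\sum_{T\subseteq A}c_T .$$

The rounds partition the IVs to be shuffled. In round $(S,z)$, **every node of $S$ needs every IV it lacks, and no other node needs any.** It is therefore enough to let all nodes of $S$ learn the whole round.

## III. A Toy Example

The following round occurs in Example 2 of [1]. Let $S=[4]$ and $z=2$, with one IV at each of the pairs $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$. Split every IV into three field symbols, and let every node broadcast two random linear combinations of the symbols it stores.

Decoding fails only if some nonzero change of the data is invisible to the receiver and leaves all broadcasts unchanged. A change seen by exactly two nodes involves at most three symbols and must pass four random checks. A change seen by exactly three nodes involves at most six symbols and must pass six checks.

In both cases there are at least as many checks as symbols. Section V shows that this comparison is all that is needed. The round thus costs $8/3$ IVs.

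## IV. Main Results

We first state the lower bound and the counting lemma. Theorems 1–4 are numbered as in [1].

**Lemma 1** ([3, Lemma 1]). *Every system satisfies*
$$L^*\ge L_{\rm low}:=\frac1{QN}\sum_{(S,z)}\frac{s-z}{s-1}\,c(S).$$

An IV stored at $t$ nodes and needed by $d$ others has weight $d/(t+d-1)$ in this sum, which is the form used in [1], [3]. Appendix B gives a proof.

**Lemma 2.** *In each round, choose nonnegative rational rates $(x_k)_{k\in S}$ such that*
$$x(A)\ge c(A)\qquad\text{for every }A\subsetneq S. \tag{1}$$
*Let $b$ be a common denominator of all the rates, and let $V=bm$ for an integer $m\ge K$. Then there is a linear scheme in which Node $k$ sends exactly $x_kV$ bits in each round containing it. In particular,*
$$L^*\le\frac1{QN}\sum_{(S,z)}x(S).$$

For any other $V\ge bK$, padding the IVs multiplies this load by at most $1+b/V$.

### A. One-shot Coded Transmission (OSCT)

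**Theorem 1.** *In each round, choose any nonnegative rationals $(\alpha_k)_{k\in S}$ and put $\tau_T=c_T-\alpha(T)$. Then*
$$L^*\le L_{\rm OSCT}:=\frac1{QN}\sum_{(S,z)}\left[\binom{s-2}{z-1}\alpha(S)+\sum_T\tau_T^+\right].$$

Theorem 1 of [1] is the case in which $\alpha$ minimizes $\sum_T\tau_T^2$, subject to $\alpha(T)=0$ whenever $c_T=0$.

**Theorem 2.** *If $\sum_T\tau_T^2=0$ in every round, then $L^*=L_{\rm OSCT}=L_{\rm low}$.*

### B. Few-shot Coded Transmission (FSCT)

In a given round, define
$$n_k=(s-z)\sum_{T\ni k}c_T-(z-1)\sum_{T\not\ni k}c_T,\qquad g(k,i)=\sum_{T:\,k\in T,\ i\notin T}c_T .$$
The two conditions of [1] are as follows.

1) *Deficit condition at Node $i$:* $n_i\ge0$.

2) *Feasible condition at Node $i$:* there are rationals $\beta_{k,T}\ge0$, indexed by $k\in T$ with $i\notin T$, such that
$$\sum_{k\in T}\beta_{k,T}\ge(s-1)c_T\quad(T\not\ni i),\qquad \sum_{T:\,k\in T,\ i\notin T}\beta_{k,T}\le n_k^+\quad(k\ne i). \tag{2}$$

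Call a round *feasible* if the feasible condition holds at all its nodes.

**Theorem 3** (corrected in infeasible rounds). *In each round, put*
$$x_k=\begin{cases}\dfrac{n_k^+}{s-1},&\text{if the round is feasible},\\[2ex] \dfrac1z\max\limits_{i\in S\setminus\{k\}}g(k,i),&\text{otherwise}.\end{cases} \tag{3}$$
*Then $L^*\le L_{\rm FSCT}:=\frac1{QN}\sum_{(S,z)}x(S)$.*

**Remark 1.** Each $T$ contains $z$ nodes of $S$ and omits $s-z$, so
$$n(S)=\big[(s-z)z-(z-1)(s-z)\big]c(S)=(s-z)\,c(S). \tag{4}$$
Let $B$ be the set of nodes at which the feasible condition fails. By (4), the three terms printed in [1, Theorem 3] together charge the round
$$\frac1{s-1}\sum_{k\in S\setminus B}n_k^+ +\frac1z\sum_{k\in B}\max_{j\in S}g(j,k). \tag{5}$$
For a feasible round, (5) equals $x(S)$, whether or not the deficit condition holds. For an infeasible round, (3) interchanges the arguments of $g$ and changes the rate of every node. Section VII-A shows that (5) is not a valid bound in general.

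**Theorem 4.** *If both conditions hold at every node in every round, then $L^*=L_{\rm FSCT}=L_{\rm low}$.*

Under this hypothesis $B$ is always empty, so this is exactly Theorem 4 of [1].

### C. Comparison with Previous Works

The only earlier proofs of these bounds that we know are those of [1]. The table shows what replaces each step.

| Step | In [1] | Here |
|---|---|---|
| Code | A separate construction for each bound | One random linear map per node and round |
| Theorem 1 | Segmentation, padding, Vandermonde decoding | Lemma 2 and inequality (6) |
| Theorem 3 | Bins, sub-bins, a nonzero path, Schwartz–Zippel | Lemma 2 and inequality (7) or (8) |

We do not revisit the corollaries of [1] on particular systems.

## V. Transmission in a Round (Proof of Lemma 2)

Fix a round. Let $\mathbb F$ be the field with $2^m$ elements, and regard each IV as $b$ symbols of $\mathbb F$. Let $u$ be the vector of all symbols of the round. For any vector $e$ with the same index set, let $e_k$ be its restriction to the positions stored at Node $k$, and put
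$$A(e)=\{k\in S:e_k\ne0\}.$$

*1) Encoding.* Node $k$ broadcasts $H_ku_k$, where $H_k$ is a matrix over $\mathbb F$ with $bx_k$ rows. This takes $x_kV$ bits.

*2) Decoding.* Call $e\neq0$ *ambiguous* if $A(e)\ne S$ and $H_ke_k=0$ for all $k$. If two different data vectors agree with everything that some node of $S$ stores and receives, then their difference is ambiguous. So it suffices to find matrices with no ambiguous vector.

*3) Correctness.* Choose all matrix entries independently and uniformly, and fix a nonempty set $A\subsetneq S$.

If $A(e)=A$, then all holders of each nonzero coordinate of $e$ lie in $A$. Hence there are at most $|\mathbb F|^{b\,c(A)}$ such vectors. For each of them, the vectors $H_ke_k$ with $k\in A$ are independent and uniform, so they all vanish with probability $|\mathbb F|^{-b\,x(A)}$. By (1), the expected number of ambiguous vectors with $A(e)=A$ is at most $1$.

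Every symbol has a holder, so $A(e)\neq\emptyset$ when $e\ne0$. Summing over $A$, some choice of matrices has at most $2^s-2<|\mathbb F|-1$ ambiguous vectors. But the $|\mathbb F|-1$ nonzero multiples of an ambiguous vector are all ambiguous. That choice therefore has none. ∎

## VI. Choice of Rates (Proofs of Theorems 1 and 3)

By Lemma 2, it remains to check (1). Fix a round and a nonempty set $A\subsetneq S$.

### A. Proof of Theorem 1

Take
$$x_k=\binom{s-2}{z-1}\alpha_k+\sum_{T:\,\min T=k}\tau_T^+ .$$
Then $x(S)$ is the bracket in Theorem 1. Since $c_T\le\alpha(T)+\tau_T^+$ and $|A|\le s-1$,
$$c(A)\le\binom{|A|-1}{z-1}\alpha(A)+\sum_{T\subseteq A}\tau_T^+\le x(A). \tag{6}$$
∎

### B. Proof of Theorem 3

Take the rates (3) and pick $i\in S\setminus A$. No $T\subseteq A$ contains $i$. If the round is feasible, then (2) at Node $i$ gives
$$(s-1)\,c(A)\le\sum_{T\subseteq A}\sum_{k\in T}\beta_{k,T}\le\sum_{k\in A}n_k^+=(s-1)\,x(A). \tag{7}$$
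Otherwise,
$$z\,c(A)=\sum_{k\in A}\ \sum_{T:\,k\in T\subseteq A}c_T\le\sum_{k\in A}g(k,i)\le z\,x(A). \tag{8}$$
∎

## VII. Discussions

### A. A Counterexample to the Printed Few-shot Bound

Let $K=5$, $N=8$ and $Q=1$, and let every node compute the single function. Place the files as follows.

| Holders | $\{3,4,5\}$ | $\{2,4,5\}$ | $\{1,4,5\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|
| Number of files | 3 | 3 | 1 | 1 |

The only nonempty round is $([5],3)$. The numbers of IVs that the nodes lack are $\mu=(6,4,4,1,1)$. Node 1 must receive at least $6V$ bits, so $L^*\ge 3/4$ for every $V$.

Here $n_k=16-4\mu_k$, so $n=(-8,0,0,12,12)$. Nodes 4 and 5 lack the IV stored at $\{1,2,3\}$, and $n_1^+=n_2^+=n_3^+=0$. Thus (2) fails at Nodes 4 and 5, and the first sum in (5) is zero. Since $g(j,k)\le\mu_k$, the charge (5) is at most $\frac13\sum_k\mu_k=16/3$.

The printed bound is therefore at most $2/3$, which is less than $L^*$. The same estimate holds if all five nodes are charged $\frac1z\max_jg(j,k)$, as the parameter update in [1] can be read. So that reading fails as well.

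The update in [1] is justified there by the choice $\beta_{k,T}=(s-1)c_T/z$. That choice requires the rate $\frac1z\max_ig(k,i)$ at Node $k$, which is the rate used in (3).

### B. No Stronger Round-by-Round Bound Exists

Suppose that $L^*\le\frac1{QN}\sum_{(S,z)}f$ for all systems, where $f$ depends only on $s$, $z$ and $(c_T)$, and vanishes on empty rounds. We claim that this bound follows from Lemma 2.

Given a nonempty round, form a system on the nodes $S$ with one function, computed by every node, and with $c_T$ files stored at each $T$. This system has no other nonempty round.

Now apply the usual cut-set argument. For $A\subsetneq S$, fix all IVs that have a holder outside $A$. The data and broadcasts of the nodes outside $A$ are then constant, yet each of those nodes must distinguish $2^{Vc(A)}$ possibilities. Hence $x_k=\ell_k/V$ satisfies (1) in every scheme.

It follows that $f$ is at least the minimum of $x(S)$ over nonnegative solutions of (1). This linear program has a rational optimum, which Lemma 2 achieves.

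### C. One-shot Decoding

Theorem 1 concerns only the load, but one-shot decoding can also be retained. For each $T$, assign a piece of $\alpha_kV$ bits of its IVs to each $k\in T$. Pad with zeros if necessary, and send the remaining $\tau_T^+V$ bits uncoded.

Choose $b$ to clear the denominators of $\alpha$, and apply Section V to the pieces assigned to Node $k$ alone. Give that node the rate $\binom{s-2}{z-1}\alpha_k$ and all others the rate zero. A proper subset of $S$ contains the holder sets of at most $\binom{s-2}{z-1}$ of these pieces, and of none if it omits $k$. So (1) holds, and the broadcast of Node $k$ can be decoded without the other broadcasts.

## VIII. Conclusion

The OSCT and FSCT loads arise from two choices of rates in the same cut-set inequalities, and one count shows that those inequalities suffice. This proves the one-shot bound, both optimality theorems, and the few-shot bound for feasible rounds. For infeasible rounds, the printed charge is invalid in general, and (3) is a valid replacement.

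## Appendix A. Proofs of Theorems 2 and 4

By Lemma 1 and the upper bounds, it suffices to show that each round costs $\frac{s-z}{s-1}c(S)$.

*Theorem 2.* Summing $c_T=\alpha(T)$ over $T$ gives $c(S)=\binom{s-1}{z-1}\alpha(S)$. The round therefore costs $\binom{s-2}{z-1}\alpha(S)=\frac{s-z}{s-1}c(S)$. ∎

*Theorem 4.* Here $x_k=n_k/(s-1)$, so the claim is (4). ∎

## Appendix B. Proof of Lemma 1

We include the induction of [2], [3] (see also [9]) for completeness. Let the IVs be independent and uniform, and measure entropy in units of $V$ bits. Write $X=(X_1,\dots,X_K)$. Let $Z_k$ be the IVs that Node $k$ stores, and let $Y_k$ be those that it stores or needs.

For $A\subseteq[K]$, put $\bar Y_A=(Y_j)_{j\notin A}$ and $h(A)=H(X\mid\bar Y_A)$. Below, $v$ ranges over the IVs to be shuffled, with $s_v=|S(v)|$ and $d_v=|S(v)\setminus T(v)|$. We prove by induction on $|A|$ that
$$h(A)\ge\sum_{v:\,S(v)\subseteq A}\frac{d_v}{s_v-1}. \tag{9}$$

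The sum is empty if $|A|\le1$. Let $|A|\ge2$ and $k\in A$. Since $Z_k$ determines $X_k$, and $(X,Z_k)$ determines $Y_k$,
$$\begin{aligned}
h(A)-H(X_k\mid\bar Y_A)&=H(X\mid X_k,\bar Y_A)\\
&\ge H(X\mid Z_k,\bar Y_A)\\
&=H(Y_k\mid Z_k,\bar Y_A)+h(A\setminus\{k\}).
\end{aligned}$$
The term $H(Y_k\mid Z_k,\bar Y_A)$ counts the IVs with $S(v)\subseteq A$ and $k\in S(v)\setminus T(v)$.

The broadcasts from outside $A$ are determined by $\bar Y_A$, so $\sum_{k\in A}H(X_k\mid\bar Y_A)\ge h(A)$. Summing the display over $k\in A$ and using the induction hypothesis gives
$$(|A|-1)\,h(A)\ge\sum_{v:\,S(v)\subseteq A}\left(d_v+(|A|-s_v)\frac{d_v}{s_v-1}\right)=(|A|-1)\sum_{v:\,S(v)\subseteq A}\frac{d_v}{s_v-1}.$$
This proves (9). Taking $A=[K]$ yields $\sum_k\ell_k/V\ge H(X)\ge QN\,L_{\rm low}$. ∎

## References

[1] Y. Wang and Y. Wu, "Coded distributed computing with pre-set data placement and output functions assignment," arXiv:2201.06300. All statements about [1] refer to the arXiv text.

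[2] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, pp. 109–128, 2018.

[3] Q. Yu, S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, "How to optimally allocate resources for coded distributed computing?" in *Proc. IEEE ICC*, 2017, arXiv:1702.07297.

[4] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.

[5] S. El Rouayheb, A. Sprintson, and P. Sadeghi, "On coding for cooperative data exchange," arXiv:1002.1465, 2010.

[6] T. A. Courtade and R. D. Wesel, "Coded cooperative data exchange in multihop networks," arXiv:1203.3445, 2012.

[7] S. Nitinawarat and P. Narayan, "Perfect omniscience, perfect secrecy and Steiner tree packing," arXiv:1008.1079, 2010.

[8] M. Mukherjee, N. Kashyap, and Y. Sankarasubramaniam, "On the public communication needed to achieve SK capacity in the multiterminal source model," arXiv:1507.02874, 2015.

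[9] P. Krishnan, L. Natarajan, and V. Lalitha, "An umbrella converse for data exchange: Applied to caching, computing, and shuffling," arXiv:2010.10459, 2020.
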